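# Priors That Are Rotationally Symmetric for the Predictive Metric Are Not Minimax for Large Normal Samples with Unknown Mean and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction under Kullback–Leibler loss is studied for univariate location-scale models in which the data and the target may have different distributions. The predictive metric of Komaki (2015) makes the parameter space a hyperbolic plane. His shrinkage priors are rotationally symmetric in this plane and asymptotically dominate the right invariant prior, but their finite-sample properties were left open. It is shown that, for normal models and every sufficiently large sample size $N$, no rotationally symmetric prior is minimax, even if it depends on $N$. When the data and the target have the same variance, the maximum risk of Komaki's priors exceeds the minimax risk by at least $(19/6+o(1))N^{-3}$. For regular symmetric error densities, these priors are nevertheless admissible for every $N\ge2$, and their geometric means with the right invariant prior are both admissible and minimax for all large $N$. For Cauchy models, the original priors are minimax for all large $N$.

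## 1 Introduction

Suppose that $x=(x_1,\dots,x_N)$, $N\ge 2$, is a random sample from $\sigma^{-1}\phi((\cdot-\mu)/\sigma)$, and that an independent variable $y$ has density $\tilde p(y\mid\theta)=\sigma^{-1}\tilde\phi((y-\mu)/\sigma)$. The parameter $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$ is unknown. A predictive density $q(y\mid x)$ has risk
$$R(\theta,q)=\mathrm E_\theta\, D\{\tilde p(\cdot\mid\theta),q(\cdot\mid x)\},$$
where $D$ is the Kullback–Leibler divergence. The following condition is assumed throughout. It holds for normal, logistic and Student densities, including the Cauchy density.

**Condition 1.** Each $\psi\in\{\phi,\tilde\phi\}$ is even, positive and continuously differentiable. It satisfies $\int|t|^s\psi\,dt<\infty$ for some $s>0$, and $\int\{(1+|t|)|\psi'/\psi|\}^p\psi\,dt<\infty$ for every $p\geq1$.

By a prior we mean a nonzero Radon measure $\pi$ on $\Theta$ whose marginal density $m_\pi(x)$ is finite almost everywhere. Its Bayesian predictive density is $p_\pi(y\mid x)=m_\pi(x,y)/m_\pi(x)$. We write $R(\theta,\pi)$ for the risk of $p_\pi$, and call $\pi$ admissible or minimax if $p_\pi$ is so among all predictive densities.

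The right invariant prior $\pi_{\rm R}=\sigma^{-1}d\mu\, d\sigma$ gives the best equivariant predictive density $p_{\rm R}$. Its constant risk $R_N$ is the usual minimax benchmark, see Liang and Barron (2004). Lemma A2 below verifies its minimaxity for large $N$ under Condition 1.

Let $g=\sigma^{-2}{\rm diag}(a,b)$ and $\tilde g=\sigma^{-2}{\rm diag}(\tilde a,\tilde b)$ be the Fisher information matrices of $x_1$ and $y$. The predictive metric $g\tilde g^{-1}g$ of Komaki (2015) is
$$\frac{k\,d\mu^2+d\sigma^2}{\lambda\sigma^2},\qquad k=\frac{a^2\tilde b}{b^2\tilde a},\quad\lambda=\frac{\tilde b}{b^2}.$$
This is a hyperbolic metric in the coordinate $z=\sqrt k\mu+{\rm i}\sigma$. Its volume element is proportional to $\pi_{\rm P}=\sigma^{-2}d\mu\, d\sigma$, and its Laplacian is denoted by $\mathring\Delta$. For a smooth prior $\pi=h^2\pi_{\rm P}$ and fixed $\theta$, Komaki's Theorem 2 gives
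$$N^2\{R(\theta,\pi)-R_N\}=2\frac{\mathring\Delta h}{h}+\frac\lambda2+o(1).\tag{1}$$

We call a prior *rotationally symmetric* if it is invariant under all hyperbolic rotations about some point. Let $\rho/\sqrt\lambda$ be the distance from that point. For $h=h(\rho)$, the limit in (1) is nonpositive exactly when
$$h''+(\coth\rho)h'+h/4\le0.\tag{2}$$
Komaki (2007, 2015) proposed the solutions $h^2=(\cosh\rho+c)^{-1}$ centered at $(0,\kappa)$, that is,
$$\pi_{c,\kappa}=U^{-1}\pi_{\rm R},\qquad U(\theta)=k\mu^2+\sigma^2+2c\kappa\sigma+\kappa^2\qquad(0\le c\le1,\ \kappa>0).$$
For these priors the limit in (1) is negative at every $\theta$. Komaki (2015, Section 4) recommended them and asked for their finite-sample decision theoretic properties, including admissibility. He had warned earlier that such expansions need not be uniform in $\theta$ (Komaki, 2006, Section 4).

The closest exact results concern other priors. Kato (2009) improved on $p_{\rm R}$ for normal means of dimension at least three with unknown variance. Boisbunon and Maruyama (2014) did so in lower dimensions when $N=2$, and conjectured that $p_{\rm R}$ remains inadmissible for larger $N$. Recent admissibility results treat location models (Takanashi and McAlinn, 2026) and Gamma scale models (Li and Komaki, 2026). We know of no earlier prior proved to be both admissible and minimax for univariate prediction with unknown location and scale.

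In Section 2, we show that the construction cannot give exact domination in large normal samples, whatever function of $\rho$ is used. In Section 3, we prove that $\pi_{c,\kappa}$ is admissible, and obtain admissible minimax priors for large $N$ by giving up rotational symmetry. In Section 4, we compare normal and Cauchy models, where proportional predictive metrics lead to opposite conclusions. The sample size thresholds are not made explicit, and minimaxity for small $N$ is not settled here.

## 2 A lower bound for rotationally symmetric priors

In this section, $x_i\sim{\rm N}(\mu,\sigma^2)$ and $y\sim{\rm N}(\mu,\sigma^2/w)$, where $w>0$ is fixed and known. Then $k=1/(2w)$ and $\lambda=1/2$.

The bound is expressed through the prior
$$\pi_{\rm C}=(k\mu^2+\sigma^2)^{-1}\pi_{\rm R},$$
called the Cauchy prior by Komaki (2015). It is the image of $\pi_{\rm R}$ under the isometry $z\mapsto-1/z$, so (1) cannot distinguish it from $\pi_{\rm R}$. Put $\theta_0=(0,1)$ and
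$$\delta_N=R(\theta_0,\pi_{\rm C})-R_N.$$

**Theorem 1.** In the normal model above, the following statements hold.

(i) As $N\to\infty$,
$$\delta_N=\Bigl(w-\frac13+\frac5{2w}\Bigr)N^{-3}+O(N^{-4}).$$
The coefficient is at least $\sqrt{10}-1/3$ and equals $19/6$ when $w=1$.

(ii) Let $\pi=h(\rho)^2\pi_{\rm P}$ be a prior centered at $(\mu_0,\kappa)$. Suppose that, for all large $\rho$, the function $h$ is positive, of class $C^2$, and satisfies (2). Then, for every $N\ge2$,
$$\liminf_{\sigma\to\infty}R((\mu_0,\sigma),\pi)\ge R_N+\delta_N.$$

(iii) There exists $N_0(w)$ such that, for every $N\ge N_0(w)$,
$$\inf_\pi\sup_\theta R(\theta,\pi)>R_N,$$
where the infimum is over all rotationally symmetric priors.

Theorem 1 is proved in the Appendix.

Part (ii) covers every $\pi_{c,\kappa}$. It also covers the Green prior $h^2=\log\coth(\rho/2)$ of Komaki (2006), for which (2) reduces to the valid inequality $\log\coth(\rho/2)\le1/\sinh\rho$. Part (iii) needs no smoothness, and the prior may be proper, singular, or chosen separately for each $N$.

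There is no conflict with (1), which holds at fixed $\theta$. The gain of order $N^{-2}$ under $\pi_{c,\kappa}$ vanishes as $\sigma\to\infty$, while a loss of order $N^{-3}$ remains.

The idea behind (iii) is that a minimax prior must resemble $\pi_{\rm R}$ along some sequence of parameter values. Rotational symmetry then forces it to resemble $\pi_{\rm C}$ along another sequence, and $\pi_{\rm C}$ is not minimax.

## 3 Prior construction based on a uniform expansion

We return to general $\phi$ and $\tilde\phi$ satisfying Condition 1. For $\beta\ge0$, define
$$\pi^{(\beta)}_{c,\kappa}=\pi_{c,\kappa}^{\,\beta}\,\pi_{\rm R}^{1-\beta}=\frac{d\mu\,d\sigma}{\sigma\,(k\mu^2+\sigma^2+2c\kappa\sigma+\kappa^2)^\beta}.$$
Komaki's priors correspond to $\beta=1$.

**Theorem 2.** If $\beta\ge1/2$, then $\pi^{(\beta)}_{c,\kappa}$ is admissible for every $N\ge2$, $0\le c\le1$ and $\kappa>0$.

To prove minimaxity, we need an error term that vanishes wherever the leading term does. Put
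$$u=\sigma^2/U,\qquad v=2c\kappa\sigma/U,$$
$$\Gamma_\beta(\theta)=\lambda\beta\Bigl\{2(1-\beta)u+v+(4+2\beta)(1-c^2)\frac{\kappa^2u}{U}\Bigr\}.$$

**Theorem 3.** For each $\beta\ge0$ there are $N_1$ and $\varepsilon_N\to0$, depending only on $\phi$, $\tilde\phi$ and $\beta$, such that
$$\bigl|N^2\{R_N-R(\theta,\pi^{(\beta)}_{c,\kappa})\}-\Gamma_\beta(\theta)\bigr|\le\varepsilon_N(u+v)$$
for all $N\ge N_1$, $\theta\in\Theta$, $0\le c\le1$ and $\kappa>0$.

Both theorems are proved in the Appendix. The leading term $\Gamma_\beta$ is the one predicted by (1). The new part of Theorem 3 is the error bound.

**Corollary 1.** Fix $\beta\geq0$. For all sufficiently large $N$, the following statements hold.

(i) If $0<\beta<1$, then $R(\theta,\pi^{(\beta)}_{c,\kappa})<R_N$ for every $\theta$.

(ii) If $\beta<1/2$, then $\pi^{(\beta)}_{c,\kappa}$ is dominated by $\pi^{(1/2)}_{c,\kappa}$.

(iii) If $\beta>1$, then $\pi^{(\beta)}_{c,\kappa}$ is not minimax.

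In particular, $\pi^{(\beta)}_{c,\kappa}$ is admissible and minimax for all large $N$ when $1/2\le\beta<1$.

*Proof.* In case (i), $\Gamma_\beta$ is at least a positive multiple of $u+v$. In case (ii),
$$\Gamma_{1/2}-\Gamma_\beta\ge\lambda\{2(\tfrac12-\beta)^2u+(\tfrac12-\beta)v\}.$$
In case (iii), $\Gamma_\beta(0,\sigma)\to2\lambda\beta(1-\beta)<0$ as $\sigma\to\infty$. Theorem 3 gives all three assertions. The last statement follows from (i), Theorem 2 and Lemma A2. ∎

## 4 Examples

**Example 1. Normal models**

In the model of Section 2, Theorems 1 and 2 and Corollary 1 give
$$\pi^{(\beta)}_{c,\kappa}\text{ is admissible and minimax for all large }N\iff\tfrac12\le\beta<1.$$
Thus $\pi_{c,\kappa}$ lies exactly at the excluded endpoint. When $w=1$, a simple prior that is admissible and minimax for all large $N$ is
$$\frac{d\mu\,d\sigma}{\sigma\sqrt{1+\sigma^2+\mu^2/2}}.$$

**Example 2. Cauchy models**

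Let $\phi=\tilde\phi$ be the standard Cauchy density, so that $k=1$ and $\lambda=2$. A real Möbius transformation $M$ with positive determinant takes the Cauchy law with parameter $z=\mu+{\rm i}\sigma$ to the one with parameter $M(z)$, see McCullagh (1996). Every hyperbolic rotation is therefore a symmetry of the prediction problem, and the exact risk of $\pi_{c,\kappa}$ depends only on $\rho$.

Each hyperbolic circle about $(0,\kappa)$ contains a point with $\mu=0$ and $\sigma\le\kappa$. At such a point $U\le4\kappa^2$ and $v\ge2cu$, so
$$\Gamma_1\ge\lambda\{v+\tfrac32(1-c^2)u\}\ge\tfrac\lambda2(u+v).$$
By Theorem 3, for all large $N$ we have $R(\theta,\pi_{c,\kappa})<R_N$ at these points, and hence everywhere. Consequently,
$$\pi^{(\beta)}_{c,\kappa}\text{ is admissible and minimax for all large }N\iff\tfrac12\le\beta\le1.$$

If $w=1/2$ in Example 1, the two examples have proportional predictive metrics and identical priors $\pi_{c,\kappa}$. Their asymptotic risk gains differ only by a constant factor. For large $N$, the priors are minimax in one problem and not in the other.

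## Appendix. Proofs of Theorems 1, 2 and 3

### Preliminary results

Identify $\theta$ with the map $t\mapsto\mu+\sigma t$. Then $\Theta$ is a group with identity $\theta_0$, and left translations are isometries. Translating a prior translates its risk function.

For $\xi=(\mu_\xi,\sigma_\xi)$ we use the coordinates $(\xi^1,\xi^2)=(\mu_\xi,\log\sigma_\xi)$, with Euclidean norm $|\xi|$. Put $\langle\xi\rangle=1+|\mu_\xi|+\sigma_\xi+\sigma_\xi^{-1}$. Then $\langle\xi\xi'\rangle\le C\langle\xi\rangle\langle\xi'\rangle$ and $\langle\xi^{-1}\rangle\le C\langle\xi\rangle^2$. Constants $C$ may change from line to line.

For an equivariant estimator $\hat\theta(x)$, put
$$A=\hat\theta^{-1}x,\qquad Y=\hat\theta^{-1}y,\qquad\gamma=\hat\theta^{-1}\theta.$$
Their joint law does not depend on $\theta$. By a change of variables (Pitman, 1939), the conditional law $\Pi_0$ of $\gamma$ given $A$ is the $\pi_{\rm R}$-posterior given $x$, translated by $\hat\theta^{-1}$. Hence the conditional density of $Y$ given $A$ is $\bar p=\int\tilde p(\cdot\mid\xi)\Pi_0(d\xi)$, the standardized form of $p_{\rm R}$. The conditional law of $\gamma$ given $(A,Y)$ is
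$$\Pi_1(d\xi)=\tilde p(Y\mid\xi)\,\Pi_0(d\xi)/\bar p(Y).$$
For $\pi=f\pi_{\rm R}$, it follows that
$$R_N-R(\theta,\pi)=\mathrm E_\theta\log\frac{\int f(\hat\theta\xi)\,\Pi_1(d\xi)}{\int f(\hat\theta\xi)\,\Pi_0(d\xi)}.\tag{3}$$

Condition 1 implies that $\phi$ and $\tilde\phi$ are bounded. For $\hat\theta=(x_1,|x_2-x_1|)$, all moments of $\log\langle\gamma\rangle$ and $\log(1+|Y|)$ are therefore finite. Replacing $\bar p$ by the standard Cauchy density cannot decrease $R_N=\mathrm E\log\{\tilde p(Y\mid\gamma)/\bar p(Y)\}$, and gives a finite value. Thus $R_N<\infty$.

For large $N$ we use instead the estimator that matches the two sample quartiles to those of the model. It satisfies, for every $p\geq1$,
$$\mathrm E\langle\gamma\rangle^p=O(1),\qquad \mathrm E|\gamma|^p=O(N^{-p/2})\qquad(N\to\infty).\tag{4}$$
To see this, take $\theta=\theta_0$. Hoeffding's inequality gives $\Pr(|\hat\theta|>t)\le4\exp(-Nt^2/C)$ for $t\le1$. For large $t$, the event $\langle\hat\theta\rangle>t$ forces at least $N/5$ observations either to exceed $t/C$ in absolute value or to lie within $C/t$ of one further observation. A union bound gives $\Pr(\langle\hat\theta\rangle>t)\le t^{-N/C}$ for $t\ge t_0$, with $t_0$ independent of $N$. Integrating these bounds proves (4).

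The first lemma is a form of the method of Blyth (1951), which Brown, George and Xu (2008) applied to predictive densities. Write $H^2(q,p)=\int(\sqrt q-\sqrt p)^2dy$, so that $H^2\le D$.

**Lemma A1.** Suppose that $R(\theta,\pi)<\infty$ and $R(\theta,q)\le R(\theta,\pi)+\delta$ for all $\theta$, where $\delta\in\mathbb R$. Let $W>0$ be $\pi$-integrable, and put
$$s=\log\frac{W(\hat\theta)}{W(\theta)},\qquad\mathcal E(W)=\int W(\theta)\,\mathrm E_\theta(e^s-1-s)\,\pi(d\theta).$$
Then
$$\int W(\theta)\,\mathrm E_\theta H^2(q,p_\pi)\,\pi(d\theta)\le4\mathcal E(W)+2\delta\int W\,d\pi.$$

*Proof.* We may assume $\mathcal E(W)<\infty$. Let $\pi'=W\pi$ and
$$I(q)=\int m_{\pi'}(x)D(p_{\pi'},q)\,dx=\int\mathrm E_\theta\log(p_{\pi'}/q)\,\pi'(d\theta).$$
The divergence between two Bayesian predictive densities is at most that between the posteriors. With $\bar W=\mathrm E_\pi(W\mid x)$, this gives
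$$m_{\pi'}D(p_{\pi'},p_\pi)\le m_\pi\mathrm E_\pi\{W\log(W/\bar W)\mid x\}=m_\pi\min_{t>0}\mathrm E_\pi\{W\log(W/t)-W+t\mid x\}.$$
Taking $t=W(\hat\theta)$ shows that $I(p_\pi)\le\mathcal E(W)$. The hypothesis gives $I(q)\le I(p_\pi)+\delta\int W d\pi$. Finally, $H^2(q,p_\pi)\le2D(p_{\pi'},q)+2D(p_{\pi'},p_\pi)$. ∎

**Lemma A2.** For all large $N$ and every predictive density $q$,
$$\inf_\theta\mathrm E_\theta H^2(q,p_{\rm R})\le2\{\sup_\theta R(\theta,q)-R_N\}.$$
In particular, $p_{\rm R}$ is minimax.

*Proof.* Apply Lemma A1 with $\pi=\pi_{\rm R}$ and $W_\epsilon=\sigma^\epsilon(1+\mu^2+\sigma^2)^{-2}$, where $0<\epsilon\le1$. The mass $\int W_\epsilon d\pi_{\rm R}$ is of exact order $1/\epsilon$.

Put $\omega=\sigma(1+\mu^2+\sigma^2)^{-1/2}$. Since $\hat\theta=\theta\gamma^{-1}$, we have $|s|\le C(\epsilon+\omega)\langle\gamma\rangle^C$ and $e^{|s|}\le C\langle\gamma\rangle^C$. By (4) and $e^s-1-s\le s^2e^{|s|}$,
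$$\mathcal E(W_\epsilon)\le C\int W_\epsilon(\epsilon^2+\omega^2)\,d\pi_{\rm R}\le C.$$
Divide by the mass and let $\epsilon\to0$. ∎

The next lemma uses the Laplace transform argument for limits of Bayes rules of Sacks (1963) and Brown (1971). We write $\pi_j\rightsquigarrow\pi$ if positive multiples of $\pi_j$ converge vaguely to $\pi$ on $\Theta$.

**Lemma A3.** Consider the normal model with fixed $N\ge2$, and let $\pi_j$ be priors.

(a) If $\pi_j\rightsquigarrow\pi_{\rm C}$, then $\liminf_jR(\theta_0,\pi_j)\ge R(\theta_0,\pi_{\rm C})$.

(b) If $\mathrm E_{\theta_0}H^2(p_{\pi_j},p_{\rm R})\to0$, then $\pi_j\rightsquigarrow\pi_{\rm R}$ along a subsequence.

*Proof.* Probabilities are computed under $\theta_0$. In (a), we may assume that the risks converge to a finite limit. Since $\mathrm E|\log(\tilde p/p_{\pi_j})|\le R(\theta_0,\pi_j)+2$, we then have $\log(p_{\pi_j}/p_{\rm R})=O_p(1)$. In (b), this quantity is $o_p(1)$.

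*Step 1: normalization.* The vector $\zeta=(x,\sqrt w\,y)$ is standard normal. The function $F_j(\zeta)=\log\{m_{\pi_j}(x,y)/m_{\pi_{\rm R}}(x,y)\}$ depends only on
$$t=\Bigl(\sum x_i+wy,\ \sum x_i^2+wy^2\Bigr).$$
It is therefore invariant under the orthogonal maps fixing $(1,\dots,1,\sqrt w)$.

Since $\log(p_{\pi_j}/p_{\rm R})$ differs from $F_j$ by a function of $x$, resampling the last coordinate of $\zeta$ changes $F_j$ by $O_p(1)$. By invariance, the same holds for resampling the component along any vector in the orbit of the last basis vector. This orbit spans $\mathbb R^{N+1}$. Resampling along $N+1$ linearly independent such vectors in turn produces $\zeta'$ with $F_j(\zeta)-F_j(\zeta')=O_p(1)$.

The pair $(\zeta,\zeta')$ is nondegenerate normal, so its law is equivalent to that of two independent copies. The last relation therefore holds for independent copies too. Multiply $\pi_j$ by a constant so that $F_j$ has median zero. Symmetrization gives $F_j=O_p(1)$. In (b), the same argument gives $F_j=o_p(1)$.

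*Step 2: compactness.* Write $m_{\pi_j}(x,y)=\int e^{t\cdot\eta}\omega_j(d\eta)$, where $\eta=(\mu/\sigma^2,-1/(2\sigma^2))$. The statistic $t$ has a positive density on the open convex set $\mathcal T=\{t_2>t_1^2/(N+w)\}$.

The functions $\log m_{\pi_j}$ are convex on $\mathcal T$ and bounded in probability, so they are locally uniformly bounded. Indeed, points with bounded values near the vertices of a small triangle give an upper bound inside it. One further such point inside then gives a lower bound.

Fix $t^*\in\mathcal T$. The measures $e^{t^*\cdot\eta}\omega_j$ have masses bounded above and away from zero, and a uniformly bounded exponential moment. Along a subsequence they converge weakly to $e^{t^*\cdot\eta}\omega$, where $\omega\ne0$ is a measure on $\{\eta_2\le0\}$. By uniform integrability,
$$m_{\pi_j}(x,y)\to m(x,y):=\int e^{t\cdot\eta}\omega(d\eta)\qquad(t\in\mathcal T).$$
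In (b), $m=m_{\pi_{\rm R}}$, and uniqueness of Laplace transforms completes the proof.

*Step 3: the risk in (a).* The sequence $m_{\pi_j}(x)=m_{\pi_j}(x,y)/p_{\pi_j}(y\mid x)$ is $O_p(1)$. Hence
$$\int m(x,y)\,dy\le\liminf_jm_{\pi_j}(x)<\infty\quad\text{a.e.}$$
This excludes mass of $\omega$ on $\{\eta_2=0\}$. Thus $\omega$ corresponds to a nonzero vague limit of $\pi_j$ on $\Theta$, which must be a multiple of $\pi_{\rm C}$.

For almost every $x$, each subsequence now has a further subsequence along which $p_{\pi_j}(\cdot\mid x)\to\tau p_{\pi_{\rm C}}(\cdot\mid x)$ for some $\tau\in[0,1]$. Fatou's lemma for the nonnegative integrand $p\log(p/q)-p+q$ bounds the limiting loss below by
$$D(\tilde p,p_{\pi_{\rm C}})-\log\tau-1+\tau\ge D(\tilde p,p_{\pi_{\rm C}}).$$
A second application of Fatou's lemma, in $x$, proves (a). ∎

### Proof of Theorem 1

(i) Put $(P,n)=(N,N-1)$ for the data $x$, and $(P,n)=(N+w,N)$ for the data $(x,y)$. In either case, under $\theta_0$ the weighted mean is $Z'/\sqrt P$ and the residual sum of squares is $S$, where $Z'\sim{\rm N}(0,1)$ and $S\sim\chi^2_n$ are independent. Under the $\pi_{\rm R}$-posterior, $S/\sigma^2\sim\chi^2_n$ and $\mu=(Z'+\sigma Z)/\sqrt P$ with an independent $Z\sim{\rm N}(0,1)$.

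The posterior mean of $(k\mu^2+\sigma^2)^{-1}$ is therefore
$$\frac nS\,\mathrm E\{(1+\epsilon X)^{-1}\mid T\},\qquad\epsilon=\frac kP,\quad T=\frac{Z'}{\sqrt S},\quad X=(Z+T\chi_{n+2})^2,$$
with $Z$, $T$ and $\chi_{n+2}$ independent. Let $L(P,n)$ be the expectation of its logarithm. By (3),
$$\delta_N=L(N,N-1)-L(N+w,N).$$

The expansion of the digamma function gives $\mathrm E\log(n/S)=n^{-1}+\frac13n^{-2}+O(n^{-4})$.

Put $M_j=\mathrm E(X^j\mid T)$. For $0\le\epsilon\le1$, the conditional expectation $\mathrm E\{(1+\epsilon X)^{-1}\mid T\}$ is at least $1/(1+M_1)$, and its $j$th derivative in $\epsilon$ is bounded by $j!M_j$. So the fourth derivative of its logarithm is bounded by a polynomial in $M_1,\dots,M_4$.

Each $M_j$ is a polynomial in $T^2$ in which the coefficient of $T^{2i}$ is a polynomial of degree $i$ in $n$. Also $\mathrm ET^{2i}=(2i-1)!!/\{(n-2)\cdots(n-2i)\}$ for $n>2i$. The expectation of any polynomial in the $M_j$ is thus a bounded rational function of $n$ for large $n$. Taylor's theorem yields
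$$L(P,n)=\frac1n+\frac1{3n^2}-2\epsilon-\frac{4\epsilon}{n-2}+c_2(n)\epsilon^2+c_3(n)\epsilon^3+O(\epsilon^4+n^{-4}),$$
where $c_j(n+1)-c_j(n)=O(n^{-2})$ and
$$c_2(n)=\mathrm E(M_2-\tfrac12M_1^2)=\mathrm E(Z+Z')^4-\tfrac12\mathrm E(1+Z'^2)^2+O(n^{-1})=9+O(n^{-1}).$$
Substituting $k=1/(2w)$ and taking differences term by term, we obtain
$$\delta_N=\Bigl(\frac1{N^2}+\frac5{3N^3}\Bigr)-\Bigl(\frac1{N^2}-\frac w{N^3}\Bigr)-\frac{2+2/w}{N^3}+\frac9{2wN^3}+O(N^{-4}).$$
This is (i).

(ii) By translation we may take the center to be $\theta_0$, so that $\cosh\rho=(k\mu^2+\sigma^2+1)/(2\sigma)$. Put $f=h\sqrt{\sinh\rho}$. For large $\rho$,
$$\frac{f''}f=\frac{h''+(\coth\rho)h'+h/4}h-\frac1{4\sinh^2\rho}<0.$$
A positive concave function on a half-line satisfies $f'/f\to0$. Hence $h(\rho+t)^2/h(\rho)^2\to e^{-t}$ as $\rho\to\infty$, locally uniformly in $t$.

As $s\to\infty$, we have $\rho(s\mu,s\sigma)-\log s\to\log\{(k\mu^2+\sigma^2)/\sigma\}$ locally uniformly. The translate $\pi_s=h(\rho(s\mu,s\sigma))^2\pi_{\rm P}$ of $\pi$ therefore satisfies $\pi_s\rightsquigarrow\pi_{\rm C}$. Since $R((0,s),\pi)=R(\theta_0,\pi_s)$, Lemma A3(a) proves (ii).

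(iii) Fix $N$ so large that $\delta_N>0$ and Lemma A2 holds. If (iii) fails, there are rotationally symmetric priors $\pi_j$ whose maximum risks tend to $R_N$. By Lemma A2, after translating each $\pi_j$ we may assume that $\mathrm E_{\theta_0}H^2(p_{\pi_j},p_{\rm R})\to0$. By Lemma A3(b), $\pi_j\rightsquigarrow\pi_{\rm R}$ along a subsequence. With $J(z)=-1/z$, it follows that $J\pi_j\rightsquigarrow\pi_{\rm C}$.

Let $o_j$ be the center of $\pi_j$. The left translation taking $o_j$ to $J(o_j)$ differs from $J$ by a rotation about $o_j$. Since $\pi_j$ is invariant under that rotation, $J\pi_j$ is a translate of $\pi_j$ and has the same maximum risk. Lemma A3(a) now gives $R(\theta_0,\pi_{\rm C})\le R_N$, contradicting $\delta_N>0$. ∎

### Proof of Theorem 2

By scaling, take $\kappa=1$. Write $\pi=U^{-\beta}\pi_{\rm R}$ and use $\hat\theta=(x_1,|x_2-x_1|)$. Measure $\rho$ from $\theta_0$ and put $d=\rho(\gamma)$. All moments of $d$ are finite, and $|\rho(\hat\theta)-\rho(\theta)|\le d$ by the triangle inequality. Since $0\le\log U\le C(1+\rho)$, formula (3) and Jensen's inequality show that $R(\theta,\pi)<\infty$.

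On $\{\rho\le t\}$ we have $|\log\sigma|\le t$ and $\sqrt k|\mu|\le e^t$. Since $U^{-\beta}\le(1+k\mu^2)^{-1/2}$,
$$\pi\{\rho\le t\}\le C(1+t)^2.\tag{5}$$
We now imitate the cutoff argument by which quadratic volume growth implies parabolicity (Cheng and Yau, 1975). For $0<\epsilon\le1$, put
$$W=(1+\rho)^{-\epsilon}(1+\rho/L)^{-3},\qquad L=\exp(\epsilon^{-2}).$$
This function is $\pi$-integrable by (5), and it tends to $1$ pointwise as $\epsilon\to0$.

For any $t\ge1$,
$$\Bigl|\log\frac{t+\rho(\hat\theta)}{t+\rho(\theta)}\Bigr|\le\min\Bigl\{\log(1+d),\ \frac{d(1+d)}{t+\rho(\theta)}\Bigr\}.$$
Apply this with $t=1$ and $t=L$, and use $e^s-1-s\le s^2e^{|s|}$. We get
$$\mathcal E(W)\le C\,\mathrm E(1+d)^8\int W\Bigl\{\frac{\epsilon^2}{(1+\rho)^2}+\frac1{(L+\rho)^2}\Bigr\}d\pi\le C(\epsilon+L^{-\epsilon}).$$
The last inequality follows by summing (5) over the shells $2^j\le1+\rho<2^{j+1}$. The bound tends to zero as $\epsilon\to0$.

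If $R(\theta,q)\le R(\theta,\pi)$ for all $\theta$, Lemma A1 and Fatou's lemma give $\int\mathrm E_\theta H^2(q,p_\pi)\,d\pi=0$. Thus $q=p_\pi$ almost everywhere. ∎

### Proof of Theorem 3

Take $\kappa=1$ and use the quartile estimator.

*Step 1: a compact family of priors.* Put $\alpha=(2k\mu\sigma/U,\ u,\ v)$. Then
$$\frac{U(\theta\xi)}{U(\theta)}=Q_\alpha(\xi):=1+\alpha_1\mu_\xi+\alpha_2(k\mu_\xi^2+\sigma_\xi^2-1)+\alpha_3(\sigma_\xi-1).$$
Let $K$ be the closed convex hull of these vectors $\alpha$, as $\theta$ and $c$ vary. It is compact, has nonempty interior, contains $0$, and is symmetric in $\alpha_1$.

Clearly $Q_\alpha(\xi)\le C\langle\xi\rangle^2$. Exchanging $\theta$ and $\theta\xi$ gives $Q_\alpha(\xi)\ge\langle\xi\rangle^{-4}/C$, and this extends to $K$ by convexity. Consequently $F_\alpha=Q_\alpha^{-\beta}$, its reciprocal, and each of its derivatives in $(\alpha,\xi)$ are bounded by $C\langle\xi\rangle^C$, uniformly on $K$.

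Put $\nu=\Pi_1-\Pi_0$ and
$$B(\xi',\xi)=\frac{F_\alpha(\xi'^{-1}\xi)}{\int F_\alpha(\xi'^{-1}\xi'')\,\Pi_0(d\xi'')},\qquad\Delta=\int B(\gamma,\xi)\,\nu(d\xi).$$
By (3), the risk gain is $G_N(\alpha):=\mathrm E\log(1+\Delta)$, and this formula defines $G_N$ on all of $K$. We have $G_N(0)=0$. Since $\phi$ and $\tilde\phi$ are even, $G_N$ is even in $\alpha_1$.

The kernel $B$ depends on the data only through $A$, and $\mathrm E(\nu\mid A)=0$. Hence $\mathrm E\iint B\,\Pi_0(d\xi')\nu(d\xi)=0$. On the other hand, $\mathrm E\Delta=\mathrm E\iint B\,\Pi_1(d\xi')\nu(d\xi)$. Subtracting gives the exact identity
$$G_N(\alpha)=\mathrm E\Bigl[\iint B(\xi',\xi)\,\nu(d\xi')\nu(d\xi)-\Delta^2\int_0^1\frac{t\,dt}{1+t\Delta}\Bigr].\tag{6}$$

*Step 2: the size of $\nu$.* For a fixed $C$, put $V_j=\int|\xi|^j\langle\xi\rangle^C|\nu|(d\xi)$. We claim that, for every $p\ge1$,
$$\|V_j\|_{L^p}=O(N^{-(j+1)/2}),\qquad j=1,2.\tag{7}$$

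Write $\tilde p_\xi=\tilde p(\cdot\mid\xi)$. Then $|\nu|=\tau\,(\Pi_0+\Pi_1)$, where $\tau=|\tilde p_\xi-\bar p|/(\tilde p_\xi+\bar p)$ is evaluated at $Y$. Let $r\ge2$. By moving first $\mu$ and then $\log\sigma$, Condition 1 gives
$$\|\tilde p_\xi^{1/r}-\tilde p_{\theta_0}^{1/r}\|_{L^r(dy)}\le C|\xi|.$$
The function $|s-t|^r/(s+t)^{r-1}$ is convex on $(0,\infty)^2$ and is at most $r^r|s^{1/r}-t^{1/r}|^r$. Jensen's inequality therefore gives
$$\begin{aligned}\mathrm E\int\tau^r\,d(\Pi_0+\Pi_1)&=\mathrm E\iint\frac{|\tilde p_\xi-\bar p|^r}{(\tilde p_\xi+\bar p)^{r-1}}\,dy\,\Pi_0(d\xi)\\&\le r^r\,\mathrm E\iint\|\tilde p_\xi^{1/r}-\tilde p_{\xi'}^{1/r}\|_r^r\,\Pi_0(d\xi)\Pi_0(d\xi')\le C\,\mathrm E|\gamma|^r.\end{aligned}$$
By the Jensen and Cauchy–Schwarz inequalities,
$$\mathrm EV_j^p\le C\{\mathrm E(|\gamma|^{2jp}\langle\gamma\rangle^{2Cp})\}^{1/2}\{\mathrm E|\gamma|^{2p}\}^{1/2}.$$
Now (7) follows from (4).

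*Step 3: derivatives in $\alpha$.* Put $\Lambda=\langle\gamma\rangle^C+\int\langle\xi\rangle^Cd(\Pi_0+\Pi_1)$, with $C$ large. Each moment of $\Lambda$ is $O(1)$. By Step 1, with Jensen's inequality for the denominator, all derivatives of $B$ of order at most five are bounded by $C(\Lambda\langle\xi'\rangle\langle\xi\rangle)^C$. Similarly, $(1+t\Delta)^{-1}\le C\Lambda^C$ for $0\le t\le1$.

Because $\nu$ has mass zero, we may replace $B$ in the double integral in (6) by
$$B(\xi',\xi)-B(\theta_0,\xi)-B(\xi',\theta_0)+B(\theta_0,\theta_0).$$
We may also subtract $B(\gamma,\theta_0)$ from the integrand defining $\Delta$. The mean value theorem then bounds the bracket in (6), and its $\alpha$-derivatives up to order three, by $C\Lambda^CV_1^2$. By (7), $N^2G_N$ is bounded in $C^3(K)$ for large $N$. Moreover, $N^2$ times the bracket is bounded in $L^2$, so it is uniformly integrable.

*Step 4: the pointwise limit.* Compute probabilities under $\theta_0$, and evaluate $g$ and $\tilde g$ there. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It states that the posterior, rescaled by $\sqrt N$, approaches in total variation a normal law with covariance $g^{-1}$ and mean $O_p(1)$. Its hypotheses are differentiability in quadratic mean, nonsingular information, uniformly consistent tests, and a proper prior with positive continuous density.

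Condition 1 gives the first two hypotheses, and $\hat\theta$ gives the tests. Apply the theorem to the finite prior $W_1\pi_{\rm R}$ of Lemma A2. The conclusion transfers to $\pi_{\rm R}$, because $W_1$ is bounded, positive and continuous, and the $\pi_{\rm R}$-posterior concentrates at $\theta_0$ by (4). The moment bounds in (4) then give $N\,{\rm Cov}_{\Pi_0}(\xi)\to g^{-1}$ in probability.

Expand $\tilde p_\xi(Y)$ to first order in $\xi$. Locally uniformly in $Y$, the remainder is $o(|\xi|)$ near $\theta_0$ and is at most $C|\xi|\langle\xi\rangle$ everywhere. Since $Y\to y$ in probability, (4) gives
$$N\int\xi\,\nu(d\xi)=\frac{N\,{\rm Cov}_{\Pi_0}\{\xi,\tilde p_\xi(Y)\}}{\bar p(Y)}\ \xrightarrow{\ p\ }\ Z:=g^{-1}\nabla_\xi\log\tilde p_\xi(y)\big|_{\xi=\theta_0}.$$
Here $\mathrm EZZ^\top=g^{-1}\tilde gg^{-1}=\lambda\,{\rm diag}(1/k,1)$, the inverse of the predictive metric.

Let $X_1=\sigma_\xi\,\partial/\partial\mu_\xi$, $X_2=\sigma_\xi\,\partial/\partial\sigma_\xi$ and $\ell=\log F_\alpha$. Since $\Pi_0$ concentrates at $\theta_0$, we have in probability
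$$\partial_{\xi^j}B(\gamma,\theta_0)\to X_j\ell(\theta_0),\qquad\partial_{\xi'^i}\partial_{\xi^j}B(\theta_0,\theta_0)\to-X_iX_j\ell(\theta_0).$$
The Taylor remainders in $\Delta$ and in the double integral are bounded by $C\Lambda^CV_2$ and $C\Lambda^CV_1V_2$, respectively. They are negligible by (7). Uniform integrability in (6) now gives $N^2G_N(\alpha)\to G(\alpha)$, where
$$\begin{aligned}G(\alpha)&=-\sum_{i,j}\mathrm E(Z^iZ^j)\bigl\{X_iX_j\ell+\tfrac12X_i\ell\,X_j\ell\bigr\}(\theta_0)\\&=\lambda\beta\Bigl[6\alpha_2+\alpha_3-\Bigl(1+\frac\beta2\Bigr)\Bigl\{\frac{\alpha_1^2}k+(2\alpha_2+\alpha_3)^2\Bigr\}\Bigr].\end{aligned}$$
For $\alpha=(2k\mu\sigma/U,u,v)$, the last expression in braces equals $4u\{1-(1-c^2)/U\}$. Hence $G(\alpha)=\Gamma_\beta(\theta)$.

*Step 5: the error bound.* The functions $r_N=N^2G_N-G$ are bounded in $C^3(K)$ and tend to zero pointwise. By the Arzelà–Ascoli theorem, they tend to zero in $C^2(K)$. They vanish at $0$ and are even in $\alpha_1$, so
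$$|r_N(\alpha)|\le|r_N(\alpha)-r_N(0,\alpha_2,\alpha_3)|+|r_N(0,\alpha_2,\alpha_3)|\le C\|r_N\|_{C^2(K)}(\alpha_1^2+\alpha_2+\alpha_3).$$
Since $\alpha_1^2\le4ku$, $\alpha_2=u$ and $\alpha_3=v$, the theorem follows. ∎
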